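\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Pe}{\mathcal{P}_\epsilon}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}_0}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ccdot}{\,\cdot\,}
\DeclareMathOperator{\Law}{Law}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title[Recoupling without a Doeblin condition]{Recoupling an approximating Markov chain without a Doeblin condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Suppose that two Markov kernels differ by at most $\epsilon$ in total
variation at every point. How much of a trajectory of one chain must be
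altered to produce a trajectory of the other? Johndrow and Mattingly
\cite{JM} showed that a fraction $\epsilon/(\alpha+\epsilon)$ suffices
if, from any pair of states, the chains can be made to meet in a single
step with probability $\alpha$. We answer the question, up to universal
constants, for every kernel on a Polish space. When the paths are
compared at equal times the fraction is at most $\epsilon\kappa$, where
$\kappa$ is within a factor of two of the mixing time. When entries may
be inserted and deleted it is at most $\epsilon\chi$, where
$\chi\le\kappa$ is the condition number of the invariant measure. Both
bounds come with tail estimates. For \emph{each} kernel both are attained
up to a universal factor, and for each positive stochastic matrix the
second is attained exactly when $\epsilon$ is small.

Most perturbation theory concerns the law at a single time; see
\cite{Mit,RS,JM2} and the survey \cite{RSQ}. In that setting $\chi$ is due
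to Seneta \cite{Sen} and its optimality for finite chains to Kirkland,
Neumann and Sze \cite{KNS}. Vial and Subramanian \cite{VS} use random
restarts, as we will, to obtain lower bounds for lazy reversible chains
with cutoff or pre-cutoff. For paths, the closest works are \cite{JM} and
\cite{KG}, which couple maximally at each step. The mean number of
disagreements can also be bounded by switching kernels one time at a time,
as in \cite{Tru}, or by Marton's coupling in blocks \cite{Mar}. For instance,
\cite[Proposition~3.3]{CK} yields a fraction $(1+k/q)k\epsilon$ for a
matrix whose $k$th power has all entries at least $q$. Our first coupling
carries the maximal coupling of Griffeath, Pitman and Goldstein
\cite{Gri,Pit,Gol}, in Pitman's form, over to two different kernels. Our
second is assembled from shift couplings \cite{Gre,AT} and the local
stopping rule of Lov\'asz and Winkler \cite{LW}. We are not aware of
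earlier versions of the tail bounds with constant $\kappa$, of a pathwise
bound with constant $\chi$, or of the converse for $\kappa$.

Section~\ref{sec:basic} defines $\kappa$ and $\chi$, and
Section~\ref{sec:main} states the main results. In
Section~\ref{sec:exc} we build and analyze the coupling at equal times,
and in Section~\ref{sec:shift} the coupling with shifts.
Section~\ref{sec:sharp} proves the lower bounds and shows that no
step-by-step coupling can give our results. Section~\ref{sec:mcmc}
contains two applications to Markov chain Monte Carlo. Two routine proofs
are left to the Appendix.

\section{Basic ergodic quantities}\label{sec:basic}

Let $\P$ be a Markov kernel on a Polish space $\X$ with at least two
points. Let $\M$ be the space of finite signed measures of total mass zero,
with the total variation norm $\|w\|=w^+(\X)=w^-(\X)$. Every nonzero
$w\in\M$ is a mixture of differences of point masses, with total weight
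$\|w\|$:
\begin{equation}\label{eq:mix}
 w=\frac1{\|w\|}\iint(\delta_x-\delta_y)\,w^+(dx)\,w^-(dy).
\end{equation}
Put $\tau_k=\sup_{x,y}\|\P^k(x,\ccdot)-\P^k(y,\ccdot)\|$ and
$t_{\rm mix}=\inf\{k:\tau_k\le\frac12\}$. Our two quantities, either of
which may be infinite, are
\begin{align*}
 \kappa=\kappa(\P)&=\sup_{x,y}\sum_{k=0}^\infty
      \|\P^k(x,\ccdot)-\P^k(y,\ccdot)\|,\\
 \chi=\chi(\P)&=\inf\big\{c>0:\ \|w\|\le c\,\|w-w\P\|
      \text{ for all }w\in\M\big\}.
\end{align*}
The following elementary facts are proved in the Appendix.

\begin{proposition}\label{p:basic}
For all $w\in\M$ and $m\ge1$,
\begin{equation}\label{eq:kappa}
 \sum_{k=0}^\infty\|w\P^k\|\le\kappa\|w\|,\qquad
 \kappa\le\frac m{1-\tau_m}.
\end{equation}
Moreover $\frac12t_{\rm mix}\le\kappa\le2t_{\rm mix}$ and
$\frac12\le\chi\le\kappa$.
\end{proposition}

Thus $\kappa$ is finite exactly when $\P$ is uniformly ergodic, and the
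one-step Doeblin condition $\tau_1\le1-a$ gives $\kappa\le1/a$. The two
quantities can be far apart. The chain which alternates between two points
has $\chi=\frac12$ and $\kappa=\infty$.

\section{A perturbed Markov chain}\label{sec:main}

Let $\Pe$ be a second kernel on $\X$. We write $X_n$ and $X_n^\epsilon$
for chains with kernels $\P$ and $\Pe$ and arbitrary initial laws $\nu_1$
and $\nu_2$.

\begin{assumption}\label{a:close}
We have $\epsilon\in(0,1)$ and
$\sup_x\|\P(x,\ccdot)-\Pe(x,\ccdot)\|\le\epsilon$.
\end{assumption}

We compare $(X_k)_{k<n}$ and $(X_k^\epsilon)_{k<n}$ through
\begin{align*}
 D_n&=\#\{0\le k<n:X_k\ne X_k^\epsilon\},\\
 D_n^*&=n-(\text{length of their longest common subsequence}).
\end{align*}
These underlie Ornstein's $\bar d$ distance and Feldman's $\bar f$ distance
respectively, and $D_n^*\le D_n$. Either one controls all time averages at
once. Indeed, with $|f|_*=\inf_\lambda\sup_x|f(x)-\lambda|$, cancelling the
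matched terms gives
\begin{gather}
 \Big|\frac1n\sum_{k=0}^{n-1}f(X_k)-\frac1n\sum_{k=0}^{n-1}f(X_k^\epsilon)\Big|
 \le2|f|_*\frac{D_n^*}n,\label{eq:avg}\\
 \Big\|\frac1n\sum_{k=0}^{n-1}\nu_1\P^k-\frac1n\sum_{k=0}^{n-1}\nu_2\Pe^k\Big\|
 \le\frac{\E D_n^*}n.\label{eq:ces}
\end{gather}
Let $\alpha=1-\sup_{x,y}\|\P(x,\ccdot)-\Pe(y,\ccdot)\|$ be the
cross-Doeblin constant of \cite{JM}. We allow $\alpha=0$.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:close} hold and put
\[
 K=\min\Big\{\kappa(\P),\ \kappa(\Pe),\ \frac1{\alpha+\epsilon}\Big\}.
\]
There is a coupling of the two chains such that for all $n\ge1$ and $t>0$,
with $N=n\epsilon+\|\nu_1-\nu_2\|$,
\begin{gather*}
 \E D_n\le KN,\qquad \E D_n^2\le K^2(N^2+2N),\\
 \PP\Big(D_n\ge K\big(\sqrt N+\sqrt t\,\big)^2\Big)\le e^{-t}.
\end{gather*}
In particular $\limsup_nD_n/n\le\epsilon K$ almost surely.
\end{theorem}

Through \eqref{eq:avg} and \eqref{eq:ces} this gives the four kinds of
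estimate in the main theorem of \cite{JM}: total variation, almost sure,
mean square and exponential. The constant $1/(\alpha+\epsilon)$ is replaced
by $K$, so the estimates now have content for every uniformly ergodic
chain. The fluctuation term for $D_n/n$ has order $K\sqrt{\epsilon/n}+K/n$,
in place of $1/((\alpha+\epsilon)\sqrt n)$. The same coupling also retains
the two-state domination of \cite{JM}; see Remark~\ref{r:dom}.

If the two clocks are allowed to drift apart, $\kappa$ can be lowered to
$\chi$. The chain may then be periodic.

\begin{theorem}\label{t:shift}
Let Assumption~\ref{a:close} hold and let $\chi<\infty$. There is a coupling
of the two chains such that for all $n\ge1$ and $t\ge1$
\[
 \PP\Big(D_n^*>\chi\,n\epsilon+64\chi\sqrt t\,\big((n\epsilon)^{2/3}+t\big)\Big)
 \le4e^{-t}.
\]
In particular $\limsup_nD_n^*/n\le\epsilon\chi$ almost surely.
\end{theorem}

To state the converse, fix $\P$, $\nu_1$ and $\nu_2$ and define
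\[
 \omega(\epsilon)=\sup_{\Pe}\limsup_{n\to\infty}\,\inf\frac{\E D_n}n,\qquad
 \omega^*(\epsilon)=\sup_{\Pe}\limsup_{n\to\infty}\,\inf\frac{\E D_n^*}n.
\]
The suprema run over kernels satisfying Assumption~\ref{a:close}. The infima
run over all couplings of the two path laws, which may depend on $n$.

\begin{theorem}\label{t:sharp}
For every kernel $\P$ and every $\epsilon\in(0,1)$,
\begin{align*}
 \tfrac1{140}\min(1,\epsilon\kappa)&\le\omega(\epsilon)\le\min(1,\epsilon\kappa),\\
 \tfrac14\min(1,\epsilon\chi)&\le\omega^*(\epsilon)\le\min(1,\epsilon\chi).
\end{align*}
If $\X$ is finite and $\epsilon\le\min_{x,y}\P(x,y)$, then
$\omega^*(\epsilon)=\epsilon\chi$.
\end{theorem}

Hence $\omega(\epsilon)$ is always comparable to
$\min(1,\epsilon\,t_{\rm mix})$, and it tends to zero with $\epsilon$ if and
only if $\P$ is uniformly ergodic. The constant $1$ in the upper bounds is
optimal. We have not optimized the constant $\frac1{140}$.

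\section{Coupling Through Excursions}\label{sec:exc}

After the chains separate, we sample the whole stretch up to their next
meeting in one piece. The resulting coupling has no tuning parameters and is
defined for any two kernels. Besides Theorem~\ref{t:main}, it realizes the
usual telescoping bound on $\|\nu_1\P^n-\nu_2\Pe^n\|$ for all $n$
simultaneously.

\begin{theorem}\label{t:general}
Let $\P$ and $\Pe$ be arbitrary kernels and put
$g_k(y)=\|\delta_y(\P-\Pe)\P^k\|$. The coupling constructed below satisfies,
for every $n\ge0$,
\[
 \PP(X_n\ne X_n^\epsilon)\le\|(\nu_1-\nu_2)\P^n\|
 +\sum_{j=0}^{n-1}\nu_2\Pe^j\,g_{n-1-j}.
\]
\end{theorem}

Theorem~\ref{t:general} is proved in Section~\ref{sec:using} and
Theorem~\ref{t:main} in Section~\ref{sec:tails}.

\subsection{Building the Coupling}

Call a random path $(U_k)_{k\le T}$, with $T\le\infty$, a \emph{stopped
$\P$-path} if continuing it from $U_T$ by a fresh $\P$-chain, when
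$T<\infty$, produces a $\P$-chain. By the strong Markov property, a
$\P$-chain run up to a randomized stopping time is such a path. The next
lemma, proved in the Appendix, lets us join these paths.

\begin{lemma}\label{l:join}
Let $U^{(0)},U^{(1)},\dots$ be paths adapted to a filtration
$(\mathcal G_i)$, the sequence ending if a path is infinite. Suppose that
$U^{(0)}$ is a stopped $\P$-path with initial law $\nu$ and that, given
$\mathcal G_{i-1}$, $U^{(i)}$ is a stopped $\P$-path started at the last
point of $U^{(i-1)}$. If the total length is almost surely infinite, then
the concatenation is a $\P$-chain with initial law $\nu$.
\end{lemma}

We also use gluing. If functions of two random elements have the same law,
the elements can be coupled so that these functions are equal, by sampling
them independently given the common value. Since $\X$ is Polish, the
densities, Jordan decompositions and gluings below can be chosen measurably
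in the starting points \cite[Chapter~1]{Kal}.

An \emph{excursion} starts from three measures $m_0,u_0,v_0$. For the
\emph{initial excursion} they are $m_0=\nu_1\wedge\nu_2$, $u_0=\nu_1-m_0$
and $v_0=\nu_2-m_0$. For the \emph{excursion from a point} $z$ they are
$m_0=0$ and $u_0=v_0=\delta_z$. For $k\ge1$ define
\[
 m_k=u_{k-1}\P\wedge v_{k-1}\Pe,\qquad u_k=u_{k-1}\P-m_k,\qquad
 v_k=v_{k-1}\Pe-m_k.
\]
Run a $\P$-chain $U$ with initial law $u_0+m_0$. If it is still running at
time $k\ge0$, stop it with probability $\frac{dm_k}{d(u_k+m_k)}(U_k)$. By
induction the stopping time $T$ satisfies
\[
 \PP(T=k,\,U_k\in\ccdot)=m_k,\qquad \PP(T>k,\,U_k\in\ccdot)=u_k.
\]
In the same way, with $v_k$ in place of $u_k$, stop a $\Pe$-chain $V$ at a
time $T'$. The pairs $(T,U_T)$ and $(T',V_{T'})$ have the same law, if both
are given a common dummy value when the time is infinite. The excursion is
obtained by gluing the two stopped paths so that these pairs are equal.

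Put $w_k=u_k-v_k\in\M$. Except for $k=0$ in an excursion from a point, $u_k$
and $v_k$ are mutually singular. Then $u_k=w_k^+$ and $v_k=w_k^-$, and
$U_k\ne V_k$ almost surely on $\{T>k\}$. In the exceptional case $U_0=V_0$
and $w_0=0$. So in all cases
\begin{equation}\label{eq:exc}
 \PP(T>k,\,U_k\ne V_k)=\|w_k\|.
\end{equation}

To define $(X,X^\epsilon)$, run the initial excursion, then a fresh excursion
from its common endpoint, and so on. Excursions from points have length at
least one, so Lemma~\ref{l:join} shows that both marginals are correct. Let
$0=S_0\le S_1<S_2<\cdots$ be the starting times of the excursions, with
$S_i=\infty$ after an infinite one. The chains agree exactly at the finite
times $S_i$ with $i\ge1$.

\subsection{The Bound at a Fixed Time}\label{sec:using}

\begin{proof}[Proof of Theorem~\ref{t:general}]
In any excursion $w_k=w_{k-1}\P+v_{k-1}(\P-\Pe)$. Iterating and taking norms,
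\[
 \|w_k\|\le\|w_0\P^k\|+\sum_{j=0}^{k-1}v_j\,g_{k-1-j}
 =\|w_0\P^k\|+\sum_{j=0}^{k-1}\E\big[g_{k-1-j}(V_j);\,T>j\big].
\]
Condition on the excursions before the $i$th and, on $\{S_i\le n\}$, apply
this bound and \eqref{eq:exc} with $k=n-S_i$. Since $w_0=0$ for $i\ge1$, we get
\begin{multline*}
 \PP(S_i\le n<S_{i+1},\,X_n\ne X_n^\epsilon)
 \le\one_{\{i=0\}}\|(\nu_1-\nu_2)\P^n\|\\
 +\sum_{j=0}^{n-1}\E\big[g_{n-1-j}(X_j^\epsilon);\,S_i\le j<S_{i+1}\big].
\end{multline*}
Each time lies in exactly one interval $[S_i,S_{i+1})$. Summing over $i$ and
using $\Law(X_j^\epsilon)=\nu_2\Pe^j$ finishes the proof.
\end{proof}

\subsection{Analysis of One Excursion}

Define the nonlinear map $\Phi\colon\M\to\M$ by
\[
 \Phi w=w^+\P-w^-\Pe.
\]
Outside the exceptional case above, $w_{k+1}=\Phi w_k$. The number $\xi$ of
disagreements is $T$ in the initial excursion and $T-1$ in an excursion from
$z$. Therefore
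\begin{equation}\label{eq:xi}
 \PP(\xi>k)=\|\Phi^kw\|\qquad(k\ge0),
\end{equation}
where $w=\nu_1-\nu_2$ in the first case and $w=\delta_z(\P-\Pe)$ in the second.

\begin{lemma}\label{l:xi}
Let Assumption~\ref{a:close} hold, and suppose that $\beta=1/K-\epsilon$ is
positive. If $\xi$ satisfies \eqref{eq:xi} and $0\le s<\beta$, then
\[
 \E\xi\le\frac{\|w\|}\beta,\qquad \E\xi^2\le\frac{2\|w\|}{\beta^2},\qquad
 \E e^{s\xi}\le1+\frac{s\|w\|}{\beta-s}.
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:sum}
 \sum_{k=0}^\infty\|\Phi^kw\|\le\frac{\|w\|}\beta\qquad\text{for every }w\in\M.
\end{equation}
Suppose $K=\kappa(\P)$. Iterating $\Phi w=w\P+w^-(\P-\Pe)$ gives
\[
 \Phi^kw=w\P^k+\sum_{j=0}^{k-1}(\Phi^jw)^-(\P-\Pe)\P^{k-1-j}.
\]
The measure $(\Phi^jw)^-(\P-\Pe)$ lies in $\M$ and has norm at most
$\epsilon\|\Phi^jw\|$. By \eqref{eq:kappa} the partial sums
$\Sigma_n=\sum_{k\le n}\|\Phi^kw\|$ satisfy
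$\Sigma_n\le K\|w\|+\epsilon K\Sigma_n$, which yields \eqref{eq:sum}. If
$K=\kappa(\Pe)$, argue in the same way from $\Phi w=w\Pe+w^+(\P-\Pe)$. If
$K=1/(\alpha+\epsilon)$, then $\beta=\alpha$. In this case $\Phi w$ is a
mixture of the measures $\P(x,\ccdot)-\Pe(y,\ccdot)$ with the weights in
\eqref{eq:mix}. So $\|\Phi w\|\le(1-\alpha)\|w\|$, and \eqref{eq:sum} follows.

Applied to $\Phi^kw$, \eqref{eq:sum} bounds the mean residual life of $\xi$
at every age. This permits a comparison with the geometric law which is
standard in reliability theory. With $e_k=\E[\xi-k]^+$ we have
\[
 e_k=\sum_{j\ge k}\|\Phi^jw\|\le\frac{\|\Phi^kw\|}\beta=\frac{e_k-e_{k+1}}\beta.
\]
Note that $\beta\le1$. It follows that
$e_k\le\|w\|(1-\beta)^k/\beta=\|w\|\,\E[G-k]^+$, where $G$ is geometric on
$\{1,2,\dots\}$ with mean $1/\beta$. A nondecreasing convex function $\phi$
on $\{0,1,\dots\}$ with $\phi(0)=0$ is a nonnegative combination of the
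functions $[\ccdot-k]^+$. Hence $\E\phi(\xi)\le\|w\|\,\E\phi(G)$. It remains
to note that $\E G^2\le2/\beta^2$ and
\[
 \E e^{sG}-1=\frac{1-e^{-s}}{\beta-(1-e^{-s})}\le\frac s{\beta-s}.\qedhere
\]
\end{proof}

\subsection{Moments and Tails}\label{sec:tails}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $\epsilon K\ge1$, every claim follows from $D_n\le n$. So assume
$\beta=1/K-\epsilon>0$.

Let $\xi_0$ be the number of disagreements in the initial excursion, and put
$c_0=\|\nu_1-\nu_2\|$. For $k\ge1$, if $X_{k-1}=X_{k-1}^\epsilon$, let
$\xi_k$ be the number of disagreements in the excursion from a point which
starts at time $k-1$, and put $c_k=\epsilon$. Otherwise put $\xi_k=c_k=0$.
Then
\begin{equation}\label{eq:count}
 D_n\le\sum_{k=0}^n\xi_k,\qquad\sum_{k=0}^nc_k=N-\epsilon D_n.
\end{equation}
Let $\F_k$ be generated by the initial excursion and all excursions which
start before time $k$, and let $\F_{-1}$ be trivial. The excursions in $\F_k$
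determine both paths at least up to time $k$. Thus $\xi_k$ is
$\F_k$-measurable and $c_k$ is $\F_{k-1}$-measurable. Given $\F_{k-1}$, the
bounds of Lemma~\ref{l:xi} hold for $\xi_k$ with $c_k$ in place of $\|w\|$.

Since $1/K=\beta+\epsilon$, \eqref{eq:count} gives
\[
 \frac{D_n}K-N\le\sum_{k=0}^n(\beta\xi_k-c_k)\le M,\qquad\text{where}\quad
 M=\beta\sum_{k=0}^n\big(\xi_k-\E(\xi_k|\F_{k-1})\big).
\]
Here $\E M=0$ and $\E M^2\le\beta^2\sum_k\E\xi_k^2\le2N$. Both moment bounds
now follow from $0\le D_n\le K(N+M)$.

For $\lambda>0$ take $s=\beta\lambda/(1+\lambda)$, so that
$s/(\beta-s)=\lambda$. Then $\E(e^{s\xi_k-\lambda c_k}|\F_{k-1})\le1$.
Multiplying over $k$ and using \eqref{eq:count} gives
$\E e^{(s+\lambda\epsilon)D_n}\le e^{\lambda N}$. Since
$s+\lambda\epsilon\ge\lambda/((1+\lambda)K)$, we obtain
\begin{equation}\label{eq:mgf}
 \E\exp\Big(\frac\lambda{1+\lambda}\,\frac{D_n}K\Big)\le e^{\lambda N}.
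\end{equation}
Markov's inequality with $\lambda=\sqrt{t/N}$ gives the tail bound. The almost
sure statement follows from the Borel--Cantelli lemma with $t=2\log n$.
\end{proof}

\begin{remark}\label{r:dom}
Let $Z_n=\one_{\{X_n\ne X_n^\epsilon\}}$. By \eqref{eq:xi} and the inequality
$\|\Phi w\|\le(1-\alpha)\|w\|$, the probability
$\PP(Z_{n+1}=1\,|\,Z_0,\dots,Z_n)$ is at most $\epsilon$ when $Z_n=0$ and at
most $1-\alpha$ when $Z_n=1$. So for $\alpha+\epsilon\le1$ the process $Z$ is
dominated by the two-state chain of \cite{JM}, and every estimate obtained
from that domination also holds for our coupling.
\end{remark}

\section{Coupling with Shifts of Time}\label{sec:shift}

We now let the chains reach a common point after different numbers of steps.
Throughout this section $\chi<\infty$.

\subsection{A Stopping Rule}

The stopping rule in the next lemma is the local rule of \cite{LW}, applied
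to the two parts of a potential.

\begin{lemma}\label{l:rule}
Let $U$ and $V$ be $\P$-chains started at $x$ and $y$. They have randomized
stopping times $T$ and $T'$ with $\E T\le\chi$, $\E T'\le\chi$ and
$\Law(U_T)=\Law(V_{T'})$.
\end{lemma}

\begin{proof}
For $0<\lambda<1$ let $w_\lambda=\sum_k\lambda^k(\delta_x-\delta_y)\P^k$. Then
\[
 w_\lambda-w_\lambda\P=\delta_x-\delta_y-(1-\lambda)w_\lambda\P.
\]
Hence $\|w_\lambda\|\le\chi(1+(1-\lambda)\|w_\lambda\|)$, so $w_\lambda$ stays
bounded as $\lambda\uparrow1$ and the right-hand side above tends to
$\delta_x-\delta_y$. By the definition of $\chi$, the family $w_\lambda$ is
Cauchy. Its limit $w$ is measurable in $(x,y)$ and satisfies
$w-w\P=\delta_x-\delta_y$ and $\|w\|\le\chi$. Set
\[
 m=\delta_x+w^+\P-w^+=\delta_y+w^-\P-w^-.
\]
The first expression is nonnegative where $w^+$ vanishes, and the second where
$w^-$ vanishes. So $m$ is a probability measure.

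Let $\phi=dm/d(m+w^+)$, and at each time $k\ge0$ stop $U$ with probability
$\phi(U_k)$. The measures $a_k=\PP(T\ge k,\,U_k\in\ccdot)$ satisfy
$a_0=\delta_x$ and $a_{k+1}=((1-\phi)a_k)\P$. Since $(1-\phi)(m+w^+)=w^+$,
induction on $n$ gives
\[
 \sum_{k\le n}a_k\le\delta_x+w^+\P=m+w^+.
\]
Therefore $\E T=\sum_k\int(1-\phi)\,da_k\le w^+(\X)\le\chi$ and
$\Law(U_T)=\phi\sum_ka_k\le m$. Both sides of the last inequality are
probability measures, so they are equal. The same argument with $y$ and $w^-$
produces $T'$.
\end{proof}

\subsection{Building the Coupling}

Theorem~\ref{t:shift} is trivial if $\epsilon\chi\ge1$, so assume
$\epsilon\chi<1$. Let $\mathcal S(u,\ccdot)$ be the measure
$\P(u,\ccdot)\wedge\Pe(u,\ccdot)$ scaled down to have mass exactly
$1-\epsilon$. To \emph{perturb} a path of the $\P$-chain, go through its steps
in order and keep a step $u\to u'$ with probability
$\frac{d\mathcal S(u,\ccdot)}{d\P(u,\ccdot)}(u')$. At the first step which is
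not kept, replace $u'$ by a fresh sample from
$\epsilon^{-1}(\Pe-\mathcal S)(u,\ccdot)$, call this step \emph{marked}, and
end the path.

Consider the kernel on $\X\times\{0,1\}$ which makes unmarked steps according
to $\mathcal S$ and marked steps according to $\Pe-\mathcal S$. Under this
kernel the positions form a $\Pe$-chain and the marks are independent
Bernoulli$(\epsilon)$ variables. Perturbing a $\P$-chain run up to a
randomized stopping time gives a stopped path of this kernel, because each
step taken has the required conditional law.

Put $L_i=\lceil2\chi i^{1/3}\rceil$. Since $\chi\ge\frac12$, we have
$L_i\le4\chi i^{1/3}$. Sample $X_0$ and $X_0^\epsilon$ independently. Then
extend the two paths repeatedly, with fresh randomness, according to their
current endpoints $x$ and $y$.
\begin{itemize}
\item If $x=y$, make a \emph{common move}. Extend $X$ by one step of $\P$, and
$X^\epsilon$ by the perturbation of that step.
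\item If $x\ne y$ for the $i$th time, make the $i$th \emph{repair}. Glue the
stopped paths of Lemma~\ref{l:rule} so that $U_T=V_{T'}$. Extend $X$ by
$(U_k)_{k\le T\wedge L_i}$, and $X^\epsilon$ by the perturbation of
$(V_k)_{k\le T'\wedge L_i}$.
\end{itemize}
Let $A_i$ and $B_i$ be the numbers of steps which the $i$th repair adds to $X$
and to $X^\epsilon$, and let $F_i=\one_{\{\max(T,T')>L_i\}}$. Set all three to
zero if that repair never occurs. Given everything before the repair,
\begin{equation}\label{eq:repair}
 A_i,B_i\le L_i,\qquad \E A_i,\ \E B_i\le\chi,\qquad
 \E F_i\le\frac{2\chi}{L_i}\le i^{-1/3},
\end{equation}
and the repair contains a mark with probability at most
$\epsilon\sum_{k\ge1}\PP(T'\ge k)\le\epsilon\chi$.

A repair with no mark and with $F_i=0$ ends at equal points. For large $i$
this has conditional probability at least $(1-\epsilon\chi)/2$. So there are
almost surely infinitely many common moves and both paths are infinite. By
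Lemma~\ref{l:join}, $X$ and $X^\epsilon$ have the correct laws, and the marks
along $X^\epsilon$ are independent Bernoulli$(\epsilon)$ variables.

\subsection{Analysis of the Repairs}

\begin{proof}[Proof of Theorem~\ref{t:shift}]
Let $H$ be the number of marks among the first $n$ steps of $X^\epsilon$. For
an integer $r\ge1$ let $A$, $B$ and $F$ be the sums of $A_i$, $B_i$ and $F_i$
over $i\le r$. We claim that
\begin{equation}\label{eq:claim}
 H+F<r\quad\Longrightarrow\quad D_n^*\le\max(A,B).
\end{equation}
Every repair after the first immediately follows either a marked step or a
repair with $F_i=1$. So if $H+F<r$, repair number $r+1$ cannot begin before
$X^\epsilon$ has made $n$ steps. Number the common moves $j=0,1,\dots$, and
let $j<n-\max(A,B)$. If repair $r+1$ came before the $j$th common move, then
$X^\epsilon$ would have made at most $j+B<n$ steps when that repair began,
which is impossible. Hence the $j$th common move starts at an index at most
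$j+A<n$ of $X$ and an index at most $j+B<n$ of $X^\epsilon$. The two paths
have equal values at these indices, and both indices increase strictly with
$j$. This proves \eqref{eq:claim}.

We use Bernstein's inequality in its martingale form \cite{Fre}. If adapted
variables take values in $[0,L]$ and their conditional means sum to at most
$b$, then their sum exceeds $b+\sqrt{2Lbt}+Lt$ with probability at most
$e^{-t}$. Put
\[
 s=(n\epsilon)^{2/3}+t,\qquad q=s\sqrt t,\qquad r=\lceil n\epsilon+25q\rceil.
\]
Then $1\le t\le s\le q\le s^{3/2}$ and $r\le n\epsilon+26q\le27s^{3/2}$. Also
$\sum_{i\le r}i^{-1/3}\le\frac32r^{2/3}\le\frac{27}2s$. By \eqref{eq:repair},
outside an event of probability at most $4e^{-t}$ we have
\begin{align*}
 H&\le n\epsilon+\sqrt{2n\epsilon t}+t\le n\epsilon+3q,\\
 F&\le\tfrac{27}2s+\sqrt{27st}+t\le20q,\\
 \max(A,B)&\le\chi\big(r+\sqrt{8t}\,r^{2/3}+4tr^{1/3}\big)
 \le\chi\big(n\epsilon+(26+9\sqrt8+12)q\big).
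\end{align*}
Then $H+F<r$, and \eqref{eq:claim} gives $D_n^*\le\chi(n\epsilon+64q)$. For the
almost sure statement take $t=2\log n$ and use the Borel--Cantelli lemma.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\subsection{Lower Bounds for Every Kernel}

The alternating chain shows that $\kappa$ cannot be detected from averaged
one-time laws. We detect it from the law of the chain at two times.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
The upper bounds follow from Theorems~\ref{t:main} and~\ref{t:shift}, since
$D_n^*\le D_n\le n$. Write $\omega=\omega(\epsilon)$ and
$\omega^*=\omega^*(\epsilon)$. Fix $x,y\in\X$, possibly equal, and consider
the restarted kernel
\[
 \Pe(u,\ccdot)=(1-\epsilon)\P(u,\ccdot)+\epsilon\rho,\qquad
 \rho=\tfrac12(\delta_x+\delta_y).
\]
It satisfies Assumption~\ref{a:close}. For $k\ge1$, with $p=1-(1-\epsilon)^k$,
\begin{equation}\label{eq:restart}
 \Pe^k(u,\ccdot)=(1-p)\P^k(u,\ccdot)+p\sigma,\qquad
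 \sigma=\frac1p\sum_{j=0}^{k-1}\epsilon(1-\epsilon)^j\rho\P^j.
\end{equation}

\emph{The bound on $\omega$.} Let $h(u)=\|\P^k(u,\ccdot)-\sigma\|\in[0,1]$. Take
any coupling and put $d=\E D_n/n$. Let $J$ be an independent uniform element of
$\{0,\dots,n-1\}$, and let $\nu$ and $\pi$ be the laws of $X_J$ and
$X_J^\epsilon$. The chains disagree at time $J$ with probability $d$, and at
time $J+k$ with probability at most $d+k/n$. The pairs $(X_J,X_{J+k})$ and
$(X_J^\epsilon,X_{J+k}^\epsilon)$ have laws $\nu\otimes\P^k$ and
$\pi\otimes\Pe^k$. So \eqref{eq:restart} gives
\begin{align*}
 p\,\nu h=\|\nu\otimes\Pe^k-\nu\otimes\P^k\|
 &\le\|\nu-\pi\|+\|\pi\otimes\Pe^k-\nu\otimes\P^k\|\le3d+\frac kn,\\
 p\,\|\sigma-\nu\P^k\|=\|\nu\Pe^k-\nu\P^k\|
 &\le\|\nu-\pi\|+\|\pi\Pe^k-\nu\P^k\|\le2d+\frac kn.
\end{align*}
Since $\|\nu\P^k-\nu\|\le k/n$ and $\sigma h\le\nu h+\|\sigma-\nu\|$, it follows
that $p\,\sigma h\le5d+3k/n$. The left side depends neither on the coupling nor
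on $n$. Hence
\begin{equation}\label{eq:sh}
 p\,\sigma h\le5\omega.
\end{equation}
For each $j<k$, contraction and convexity of the norm give
\[
 \|\P^{2k-1}(x,\ccdot)-\P^{2k-1}(y,\ccdot)\|
 \le\|\P^{j+k}(x,\ccdot)-\sigma\|+\|\P^{j+k}(y,\ccdot)-\sigma\|\le2\rho\P^jh.
\]
Average over $j$ with the weights defining $\sigma$, apply \eqref{eq:sh}, and
take the supremum over $x,y$. As $(1-\epsilon)^k\le1/(1+k\epsilon)$, we obtain
\begin{equation}\label{eq:tau}
 \tau_{2k-1}\le\frac{10\omega}p\le10\omega+\frac{10\omega}{k\epsilon}
 \qquad(k\ge1).
\end{equation}

For $k=1$ we have $p=\epsilon$, so $\tau_1\le10\omega/\epsilon$. Also
\eqref{eq:sh} with $k=1$ and $x=y$ reads
$\|\P(x,\ccdot)-\delta_x\|\le5\omega/\epsilon$. For two distinct points the
triangle inequality now gives $1=\|\delta_x-\delta_y\|\le b$, where
$b=20\omega/\epsilon$. Take $k=\lceil b\rceil$, so that $2k-1\le3b$. If
$\omega\le\frac1{140}$, then \eqref{eq:tau} gives
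$\tau_{2k-1}\le\frac1{14}+\frac12=\frac47$, and \eqref{eq:kappa} gives
$\kappa\le7b=140\omega/\epsilon$. This is the lower bound on $\omega$.

\emph{The bound on $\omega^*$.} Let $R=\sum_j(1-\epsilon)^j\P^j$. For the restart
at the single point $x$, \eqref{eq:restart} shows that
$\nu_2\Pe^k\to\epsilon\delta_xR$. Applying \eqref{eq:ces} to the restarts at $x$
and at $y$ gives $\epsilon\|(\delta_x-\delta_y)R\|\le2\omega^*$. By
\eqref{eq:mix}, $\epsilon\|wR\|\le2\omega^*\|w\|$ for all $w\in\M$. Since
$w=(w-w\P+\epsilon w\P)R$, it follows that
\[
 \epsilon\|w\|\le2\omega^*\big(\|w-w\P\|+\epsilon\|w\|\big).
\]
If $\omega^*\le\frac14$, this yields $\epsilon\chi\le4\omega^*$.

\emph{The exact value.} Here we use the rank-one perturbation familiar from the
study of invariant measures \cite{Sen,KNS}. Let $\X$ be finite with
$\epsilon\le\min\P(x,y)$, and let $\mu$ be the invariant measure of $\P$. Then
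$\chi$ is the norm of $(I-\P)^{-1}$ on $\M$, and by \eqref{eq:mix} it is attained
at some $\delta_x-\delta_y$. The kernel
$\Pe(u,\ccdot)=\P(u,\ccdot)+\epsilon(\delta_x-\delta_y)$ has a positive column,
so $\nu_2\Pe^k$ converges to its invariant measure $\mu_\epsilon$. We have
$(\mu_\epsilon-\mu)(I-\P)=\epsilon(\delta_x-\delta_y)$. Hence \eqref{eq:ces}
gives $\omega^*\ge\|\mu_\epsilon-\mu\|=\epsilon\chi$.
\end{proof}

\subsection{The Constants in Theorem~\ref{t:main}}

Fix $\kappa\ge1$ and $\epsilon<1/\kappa$. On $\{0,1\}$ let
\[
 \P(0,1)=0,\quad\P(1,0)=\frac1\kappa,\qquad
 \Pe(0,1)=\epsilon,\quad\Pe(1,0)=\frac1\kappa-\epsilon,
\]
and start both chains at $0$. Then $K=\kappa(\P)=\kappa$. Under any coupling
$D_n$ is the time which $X^\epsilon$ spends at $1$, so
$D_n/n\to\epsilon\kappa$. Now let $\kappa\to\infty$, $\epsilon\kappa\to0$ and
$n\epsilon\to N$. Then $D_n/\kappa$ converges in law to a sum of a Poisson$(N)$
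number of independent standard exponential variables. This limit has mean $N$
and second moment $N^2+2N$, and it gives equality in \eqref{eq:mgf}. So none of
these three bounds can be improved as a function of $N$.

\subsection{Step-by-Step Couplings Do Not Suffice}

Call a coupling \emph{co-adapted} if, given the past of both chains, each one
takes its next step according to its own kernel. The couplings of \cite{JM,KG}
are of this kind.

Let $\X=\mathbb F_q^2$, where $\mathbb F_q$ is a field with $q\ge4$ elements. For
$x=(a,b)$ let $\P(x,\ccdot)$ be uniform on the line
$\ell_x=\{(u,au+b):u\in\mathbb F_q\}$. Two steps lead to $(u',(u'+a)u+b)$ with
$u,u'$ independent and uniform. Given $u'\ne-a$, the second coordinate is
uniform. Hence $\tau_2\le2/q$, and $\kappa\le4$ by \eqref{eq:kappa}.

Let $\Pe$ follow $\P$ with probability $1-\epsilon$, and otherwise jump to a
uniform point of $\X$. Distinct lines share at most one point, so
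$\Pe(y,\ell_x)\le(1-\epsilon)\one_{\{x=y\}}+1/q$. Since
$X_{n+1}\in\ell_{X_n}$, every co-adapted coupling satisfies
\[
 \PP(X_{n+1}=X_{n+1}^\epsilon)\le(1-\epsilon)\PP(X_n=X_n^\epsilon)+\frac1q.
\]
Thus $\liminf_n\E D_n/n\ge1-1/(q\epsilon)$, which is close to one for large $q$.
The coupling of Theorem~\ref{t:main} has $\limsup_nD_n/n\le4\epsilon$ for every
$q$.

\section{Application to approximate MCMC}\label{sec:mcmc}

Let $\P$ be a random scan Gibbs sampler on a product of at least three
nontrivial spaces. Let $\Pe$ be the sampler in which each conditional law is
replaced by an approximation with total variation error at most $\epsilon$.
States which differ in three coordinates cannot meet in one step, so $\alpha=0$
and the main theorem of \cite{JM} does not apply. Theorem~\ref{t:main} and
\eqref{eq:avg} give a coupling from a common start such that, with probability
at least $1-e^{-t}$,
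\[
 \Big|\frac1n\sum_{k=0}^{n-1}f(X_k)-\frac1n\sum_{k=0}^{n-1}f(X_k^\epsilon)\Big|
 \le4|f|_*\,t_{\rm mix}\Big(\sqrt\epsilon+\sqrt{t/n}\Big)^2
\]
for all bounded $f$ simultaneously.

On unbounded spaces one often has only geometric ergodicity, and
Theorem~\ref{t:general} then applies. In place of Assumption~\ref{a:close},
suppose that for an invariant measure $\mu$ of $\P$, a function $W\ge1$, and
constants $C$, $B$ and $\gamma<1$,
\[
 \|\P^k(x,\ccdot)-\mu\|\le C\gamma^kW(x),\qquad
 |\delta_x(\P-\Pe)|W\le\epsilon W(x),\qquad \nu_2\Pe^kW\le B
\]
for all $x$ and $k$. For $w\in\M$ we have
$w\P^k=\int(\P^k(x,\ccdot)-\mu)\,w(dx)$, so $\|w\P^k\|\le C\gamma^k|w|W$. Hence
$g_k\le\epsilon C\gamma^kW$, and
\[
 \PP(X_n\ne X_n^\epsilon)\le C\gamma^n|\nu_1-\nu_2|W+\frac{\epsilon CB}{1-\gamma}
 \qquad\text{for all }n\ge0.
\]
Bounds of this form on the distance between the laws at time $n$ appear in
\cite{RS,JM2}. Here the bound holds for the probability of disagreement, at all
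times, under one coupling of the entire trajectories.

\begin{thebibliography}{99}

\bibitem{AT} D.~J. Aldous and H.~Thorisson.
Shift-coupling. \emph{Stochastic Process. Appl.}, 44:1--14, 1993.

\bibitem{CK} V.~Climenhaga and T.~Kumari.
Effective uniqueness of the measure of maximal entropy in Ornstein's
$\bar d$-metric. arXiv:2608.21703, 2026.

\bibitem{Fre} D.~A. Freedman.
On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.

\bibitem{Gol} S.~Goldstein.
Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete}, 46:193--204, 1979.

\bibitem{Gre} A.~Greven.
Couplings of Markov chains by randomized stopping times.
\emph{Probab. Theory Related Fields}, 75:431--458, 1987.

\bibitem{Gri} D.~Griffeath.
A maximal coupling for Markov chains.
\emph{Z. Wahrsch. Verw. Gebiete}, 31:95--106, 1975.

\bibitem{JM} J.~E. Johndrow and J.~C. Mattingly.
Coupling and decoupling to bound an approximating Markov chain.
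arXiv:1706.02040, 2017.

\bibitem{JM2} J.~E. Johndrow and J.~C. Mattingly.
Error bounds for approximations of Markov chains used in Bayesian sampling.
arXiv:1711.05382, 2017.

\bibitem{Kal} O.~Kallenberg.
\emph{Random Measures, Theory and Applications}. Springer, 2017.

\bibitem{KG} M.~V. Kartashov and V.~V. Golomozy\u{\i}.
Maximal coupling procedure and stability of discrete Markov chains. I.
\emph{Theory Probab. Math. Statist.}, 86:93--104, 2013.

\bibitem{KNS} S.~J. Kirkland, M.~Neumann, and N.-S. Sze.
On optimal condition numbers for Markov chains.
\emph{Numer. Math.}, 110:521--537, 2008.

\bibitem{LW} L.~Lov\'asz and P.~Winkler.
Mixing of random walks and other diffusions on a graph.
In \emph{Surveys in Combinatorics, 1995}, pages 119--154. Cambridge Univ. Press, 1995.

\bibitem{Mar} K.~Marton.
Bounding $\bar d$-distance by informational divergence: a method to prove
measure concentration. \emph{Ann. Probab.}, 24:857--866, 1996.

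\bibitem{Mit} A.~Yu. Mitrophanov.
Sensitivity and convergence of uniformly ergodic Markov chains.
\emph{J. Appl. Probab.}, 42:1003--1014, 2005.

\bibitem{Pit} J.~W. Pitman.
On coupling of Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 35:315--322, 1976.

\bibitem{RS} D.~Rudolf and N.~Schweizer.
Perturbation theory for Markov chains via Wasserstein distance.
\emph{Bernoulli}, 24:2610--2639, 2018.

\bibitem{RSQ} D.~Rudolf, A.~Smith, and M.~Quiroz.
Perturbations of Markov chains. arXiv:2404.10251, 2024.

\bibitem{Sen} E.~Seneta.
Sensitivity analysis, ergodicity coefficients, and rank-one updates for finite
Markov chains. In \emph{Numerical Solution of Markov Chains}, pages 121--129.
Dekker, 1991.

\bibitem{Tru} L.~Truquet.
Coupling and perturbation techniques for categorical time series.
\emph{Bernoulli}, 26:3249--3279, 2020.

\bibitem{VS} D.~Vial and V.~Subramanian.
Restart perturbations for reversible Markov chains: trichotomy and pre-cutoff
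equivalence. arXiv:1907.02926.

\end{thebibliography}

\appendix

\section{Proofs of two routine facts}

\begin{proof}[Proof of Proposition~\ref{p:basic}]
Formula \eqref{eq:mix} gives the first inequality in \eqref{eq:kappa}. It also
gives $\|w\P^k\|\le\tau_k\|w\|$, so $\tau_{j+k}\le\tau_j\tau_k$. Since
$\tau_k\le1$, we get $\kappa\le\sum_k\tau_k\le m\sum_j\tau_m^j$. This is the
second inequality, and $m=t_{\rm mix}$ gives $\kappa\le2t_{\rm mix}$.

The terms of the series defining $\kappa$ are nonincreasing, so
$\kappa\ge m\tau_{m-1}$ for every $m\ge1$. For $m\le t_{\rm mix}$ we have
$\tau_{m-1}>\frac12$, and hence $\kappa\ge\frac12t_{\rm mix}$.

The bound $\|w-w\P\|\le2\|w\|$ shows that $\chi\ge\frac12$. Finally, if
$\kappa<\infty$ and $w\in\M$, then $w\P^n\to0$ and so $w=\sum_k(w-w\P)\P^k$. Now
\eqref{eq:kappa} gives $\chi\le\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:join}]
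Let $Y^{(i)}$ be the concatenation of $U^{(0)},\dots,U^{(i)}$ followed, if it is
finite, by a fresh $\P$-chain. By the definition of a stopped path, $Y^{(i)}$
and $Y^{(i-1)}$ have the same conditional law given $\mathcal G_{i-1}$. So every
$Y^{(i)}$ has the law of $Y^{(0)}$, which is a $\P$-chain with initial law $\nu$.
The total length is infinite, so for each $n$ the first $n$ coordinates of
$Y^{(i)}$ almost surely agree with those of the full concatenation once $i$ is
large. The full concatenation therefore has the same finite-dimensional
distributions as $Y^{(0)}$.
\end{proof}

\end{document}
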